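# Beating the Factor Two in Near-Linear Time for the Minimum Knapsack Problem in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum knapsack problem with $n$ items, bounded integer variables and a fixed number $m\ge 2$ of covering constraints. Rapine and Yaman obtain the guarantee $m+1$ in time $O(mn^2)$. We give a deterministic algorithm with guarantee $2-1/(1+\sqrt{2m})$ that runs in time linear in $n$ once the items are sorted. With filtering, we reach $4/3+\varepsilon$ in time $O(n\log n)$ for $m=2$, and $2-\delta$ in time $O(n^{\lceil 4\delta^2m\rceil}\log^{m-1}n)$ for all $m$ and $0<\delta<2/3$. The constants hidden in these time bounds grow very fast with $m$ and the accuracy. Under a strong form of the planted clique hypothesis, the order $1/\sqrt m$ of the gain below 2 is optimal among algorithms whose exponent of $n$ does not depend on $m$.

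*Key words:* Multi-dimensional knapsack, Covering integer program, Approximation, Fixed-parameter algorithm

## 1. Introduction

An instance of the multi-dimensional minimum knapsack problem (mD-minKP) has items $N=\{1,\dots,n\}$ and demands $D_1,\dots,D_m>0$. Item $j$ comes in $b_j$ copies, each with cost $f_j>0$ and utility $u_{ij}\ge0$ in dimension $i$. The task is to solve

$$
\begin{aligned}
\min\quad &\sum_{j\in N} f_jx_j\\
\text{s.t.}\quad &\sum_{j\in N}u_{ij}x_j\ge D_i && i=1,\dots,m,\\
&0\le x_j\le b_j,\quad x_j\in\mathbb Z && j\in N.
\end{aligned}
$$

We denote the optimal value by OPT. An algorithm has guarantee $\lambda$ if its solution always costs at most $\lambda\,\mathrm{OPT}$. Our question is which guarantee can be reached when $m\ge2$ is fixed and the exponent of $n$ in the running time may not grow with $m$.

For a single constraint and binary variables, a greedy algorithm has guarantee 2 (Csirik et al. [9]). Rapine and Yaman [18] extend it to mD-minKP, with guarantee $m+1$ in time $O(mn^2)$. By guessing the most expensive item and also rounding linear programs, they improve the guarantee to $1+m/2$, and to $5/3$ when $m=2$ and one constraint is easy.

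Stronger relaxations give logarithmic guarantees. Kolliopoulos and Young [14] obtain $O(\log m)$. Chen et al. [8] and Chekuri and Quanrud [7] bring this down to $\ln m+\ln\ln m+O(1)$, and the algorithm of [7] runs in near-linear time when the coefficients have polynomial range. If $m$ is part of the input, the leading term is optimal unless $\mathcal P=\mathcal{NP}$ [10].

For fixed $m$, enumerating about $m/\varepsilon$ items and rounding a linear program gives the guarantee $1+\varepsilon$. See Frieze and Clarke [12] for the technique and Grobben et al. [13] for the covering case. This method needs time $n^{\Omega(m)}$ to get below 2. Lokshtanov et al. [16] show that the Exponential Time Hypothesis (ETH) excludes any constant guarantee below 2 in time $g(m)n^{O(1)}$. Their result leaves open whether such a running time allows a guarantee below 2 for each $m$, and how far below.

The packing version has been studied more closely. Doron-Arad et al. [11] give lower bounds for it, and an $\Omega(1/\sqrt m)$-approximation that is efficient when the numbers are not too large. Bringmann et al. [5] reduce the exponent of its approximation scheme to $(m-1)/(2\varepsilon)+O(m)$, and obtain a $(2/3-\varepsilon)$-approximation in near-linear time for $m=2$. Complementing the variables does not carry these guarantees over to covering.

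We prove the following for every fixed $m\ge2$ and $\varepsilon>0$.

- The guarantee $2-1/\chi+\varepsilon$, where $\chi=\lfloor(1+\sqrt{8m-7})/2\rfloor$, is attained in linear time after sorting (Theorem 1). We know of no earlier guarantee below 2 with an exponent independent of $m$.
- For each fixed integer $c\ge1$, time $n^c$ up to logarithmic factors suffices for the guarantee $2-\Omega(\min\{1,\sqrt{c/m}\})$, and also for $1+\frac{m-1}{2c+m-1}+\varepsilon$ (Theorem 2). The second bound roughly halves the exponent of the approximation schemes above.
- Under the planted clique hypothesis stated in Section 6, time $O(n^c)$ allows no guarantee better than $2-O(c^2/\sqrt m)$ (Theorem 3).

The table compares the guarantees, with $\varepsilon$ omitted.

| $m$ | 2 | 3 | 4 | 5 | 7 | 11 |
|---|---|---|---|---|---|---|
| Greedy [18] | 3 | 4 | 5 | 6 | 8 | 12 |
| Filtering [18] | 2 | 5/2 | 3 | 7/2 | 9/2 | 13/2 |
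| Theorem 1, time $O(n\log n)$ | 3/2 | 3/2 | 5/3 | 5/3 | 7/4 | 9/5 |
| Theorem 2, time $O(n\log^{m-1}n)$ | 4/3 | 3/2 | 3/2 | 8/5 | 8/5 | 5/3 |

The number of arithmetic operations does not depend on the size of the coefficients. Its dependence on $m$, however, is at least doubly exponential, and we claim no improvement when $m$ is part of the input.

Several ideas come from earlier work. For capacitated hitting set, Lokshtanov et al. [16] pay for rounding errors by taking two elements in place of one, and use the two largest contributors to each requirement to decide where to do so. Bringmann et al. [5] use representative solutions for the small items, leave one dimension unrounded, and meet in the middle. Our main additions are a reserve of constant size that makes doubling possible at all scales of utility, obtained from a theorem of Bárány and Lehel [3], and a list of constant size for the cheap items.

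Sections 2 and 3 treat the cheap and the expensive items. Section 4 gives the algorithm, and Section 5 adds filtering. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. A short list of solutions for the cheap items

We assume that the instance is feasible and that $0<\varepsilon\le1$. An infinite bound $b_j$ is replaced by the largest $\lceil D_i/u_{ij}\rceil$ with $u_{ij}>0$, and items with no utility are deleted. Arithmetic operations, comparisons and integer rounding take unit time. The notation $O_{m,\varepsilon}(\cdot)$ hides a computable function of $m$ and $\varepsilon$.

We view a solution as a set $X$ of copies, with cost $f(X)$ and utilities $u_i(X)$. Copies of the same item are handled in bulk by storing their number. The *efficiency* of a copy of item $j$ in dimension $i$ is $u_{ij}/f_j$. We first sort the items by utility and by efficiency in every dimension, in time $O(mn\log n)$. The time bounds in the lemmas exclude this step.

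We need a rough estimate of OPT, which the one-dimensional greedy algorithm of [9, 18] provides.

**Lemma 1.** *A number $B$ with $\mathrm{OPT}\le B\le 2m\,\mathrm{OPT}$ can be computed in time $O(mn)$.*

**Proof.** Keep only constraint $i$, and let $\mathrm{OPT}_i\le\mathrm{OPT}$ be the optimal value of this relaxation. Scan the items of positive utility by non-increasing efficiency. If adding all copies of the current item leaves the demand unmet, take them. Otherwise, record the solution obtained by adding just enough copies, and discard the item.

An optimal solution of the relaxation uses some discarded item. Let $l$ be the first one, and remove one copy of $l$ from the solution recorded at $l$. What remains does not meet the demand, and consists of the most efficient copies of the items not discarded before $l$. It therefore costs at most $\mathrm{OPT}_i$. Since $f_l\le\mathrm{OPT}_i$, the best recorded solution has cost $B_i\le2\,\mathrm{OPT}_i$. The componentwise maximum of these $m$ solutions is feasible, so $B=\sum_iB_i$ has the required property. □

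Delete the items that cost more than $B$, and set

$$
\eta=\frac1{\lceil 14m/\varepsilon\rceil},\qquad Q=\Big(\frac m{\eta^2}\Big)^m,\qquad K=\frac Q\eta,\qquad \beta=\frac{\eta B}m .
$$

An item is *cheap* if it costs at most $B/K$, and *expensive* otherwise. Note that $B/K\le\beta$.

We build a list $\mathcal Z$ by exploring a tree. Each node is a set $F$ of cheap copies, and the root is the empty set. Let $A$ be the set of cheap copies outside $F$. If $f(A)<\beta$, the node is a leaf and we put $F\cup A$ in $\mathcal Z$. Otherwise we do the following.

1. For each $i$, order $A$ by non-increasing efficiency in dimension $i$, and let $H_i$ be the shortest prefix of cost at least $\beta$. Then $f(H_i)\le2\beta$. Let $\theta_i$ be the efficiency of the last copy of $H_i$, and let $H=\bigcup_iH_i$.
2. If the node has depth less than $2m/\eta$, create the $m$ children $F\cup H_i$.
3. Every copy in $A\setminus H$ has efficiency in $[0,\theta_i]$ in dimension $i$. Cut this range into $m/\eta^2$ intervals of equal length. This divides $A\setminus H$ into at most $Q$ *cells*.
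4. For every choice of an integer $k_C\in\{0,\dots,K\}$ for each cell $C$, take copies from each $C$ until their cost reaches $k_CB/K$ or $C$ is exhausted. Put these copies, together with $F\cup H$, in $\mathcal Z$ as one set.

The list has $O_{m,\varepsilon}(1)$ members and is built in time $O_{m,\varepsilon}(n)$.

**Lemma 2.** *For every set $Y$ of cheap copies with $f(Y)\le B$, some $Z\in\mathcal Z$ satisfies $f(Z)\le f(Y)+6\eta B$ and $u_i(Z)\ge u_i(Y)$ for all $i$.*

**Proof.** Start at the root, and move from $F$ to $F\cup H_i$ as long as $f(H_i\setminus Y)\le\eta f(H_i)$ for some $i$. Every set $F$ reached in this way satisfies $f(F\setminus Y)\le\eta f(F)$. As $\eta\le1/2$, it follows that $f(F)\le2B$ and $f(F\setminus Y)\le2\eta B$. Each move adds cost at least $\beta$, so the walk never needs a depth greater than $2B/\beta=2m/\eta$.

If the walk ends at a node with $f(A)<\beta$, then $F\cup A$ contains $Y$ and costs at most $f(Y)+3\eta B$. Otherwise it ends at a node where $f(H_i\setminus Y)>\eta\beta$ for every $i$, and so

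$$u_i(H\setminus Y)\ge\eta\beta\theta_i. \tag{1}$$

Let $Z$ be the set produced at this node by $k_C=\lceil Kf(Y\cap C)/B\rceil$. For each cell,

$$f(Y\cap C)\le f(Z\cap C)\le f(Y\cap C)+2B/K.$$

Hence $f(Z)\le f(Y)+f(F\setminus Y)+f(H)+2QB/K\le f(Y)+6\eta B$.

Within a cell, efficiencies in dimension $i$ differ by at most $\eta^2\theta_i/m$. Therefore

$$u_i(Z\cap C)\ge u_i(Y\cap C)-\frac{\eta^2\theta_i}{m}f(Y\cap C).$$

The total loss over all cells is at most $\eta^2\theta_iB/m=\eta\beta\theta_i$. Since $Z$ contains $F\cup H$, the surplus (1) makes up for it. □

## 3. A reserve of expensive items

We now find a few expensive copies such that any other one can be replaced by two of them, with utility to spare. We use the following result of Bárány and Lehel [3]; see Alon et al. [1] for a better bound on $h$.

**Box theorem.** *There is an explicit function $h(d)$ such that every finite set $V\subset\mathbb R^d$ has a subset $V_0$ of at most $h(d)$ points with the following property. Each point of $V$ lies in the smallest closed axis-parallel box containing $p$ and $q$, for some $p,q\in V_0$.*

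We need a version that runs in linear time. Given $d$ linear orders on a set, we say that $v$ is *between* $p$ and $q$ if, in each order, one of $p,q$ is above $v$ and the other is below $v$.

**Lemma 3.** *Given a finite set $V$ sorted according to each of $d\ge2$ linear orders, we can find in time $O_d(|V|)$ a subset $L$ of size $O_d(1)$ such that every element of $V\setminus L$ is between two elements of $L$.*

**Proof.** Let $h=h(d)\ge 2$ and $t=\lfloor|V|^{1/(d(h+1))}\rfloor$. If $t<(hd)^2$, then $|V|=O_d(1)$ and we take $L=V$. Otherwise we work in rounds, starting from $V'=V$ and $L=\emptyset$.

In a round, cut each order on $V'$ into $t$ consecutive slabs of at most $\lceil|V'|/t\rceil$ elements. The slabs define at most $t^d$ nonempty grid cells. A set $\mathcal A$ of such cells *protects* a cell $C$ if it contains two cells such that, in every order, the slab of $C$ is strictly between their slabs.

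Apply the box theorem to the rank vectors of $V'$, and let $\mathcal A$ consist of the cells that meet $V_0$. Any element that shares no slab with a cell of $\mathcal A$ lies in a protected cell. Thus some set of at most $h$ cells leaves at most

$$hd\,\lceil|V'|/t\rceil\le |V'|/\sqrt t+hd$$

elements unprotected. After counting the elements of each cell, we find such a set by exhaustive search in time $O_d(t^{dh}\cdot t^d)=O_d(|V|)$. We add one element of each of its cells to $L$, and delete the protected cells from $V'$. Every deleted element is between two elements of $L$.

Since $t\ge4$, after $j$ rounds we have $|V'|\le|V|t^{-j/2}+2hd$. Also $|V|\le t^{2d(h+1)}$. So after $4d(h+1)$ rounds at most $2hd+1$ elements remain, and we add them to $L$. □

**Lemma 4.** *Given a set $V$ of copies sorted by utility in each dimension, we can find in time $O_m(|V|)$ a subset $L$ of size $O_m(1)$ such that for every $v\in V\setminus L$ there are distinct $p,q\in L$ with*

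$$u_i(p)+u_i(q)\ge\tfrac43u_i(v)\qquad\text{for } i=1,\dots,m.$$

**Proof.** For each $i$, scan $V$ by non-decreasing utility and form numbered blocks. A new block begins when the utility exceeds $4/3$ times the first utility of the current block. Utilities in one block are within a factor $4/3$ of each other. If two block numbers differ by at least 2, each utility in the higher block is at least $4/3$ times each utility in the lower block.

Split $V$ into $2^m$ parts according to the parities of the $m$ block numbers, and number the copies. On each part, define two orders for each dimension. Both sort by block number, but the first breaks ties by increasing copy number and the second by decreasing copy number. Apply Lemma 3 to each part with these $2m$ orders, and let $L$ be the union of the results.

Let $v\notin L$ be between $p,q\in L$ in its part, and fix $i$. If $p$ or $q$ is in a higher block than $v$, then by parity it is at least two blocks higher, and the inequality follows. Otherwise, the copy above $v$ in the first order is in the block of $v$ and has a larger number. The copy above $v$ in the second order is in the block of $v$ and has a smaller number. So both $p$ and $q$ are in this block, and $u_i(p)+u_i(q)\ge\frac32u_i(v)$. □

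An optimal solution has fewer than $K$ expensive copies, so we keep only $\min\{b_j,K\}$ copies of each expensive item. Their costs lie in $(B/K,B]$. We divide them into $O_{m,\varepsilon}(1)$ *cost classes*, in each of which the costs differ by a factor of at most $1+\eta$.

In each class, apply Lemma 4, remove the resulting set, and repeat until $K$ sets have been removed. Call these sets the *layers* of the class. The *reserve* $R$ is the union of all layers. It has size $O_{m,\varepsilon}(1)$ and is computed in time $O_{m,\varepsilon}(n)$. Every expensive copy outside $R$ has a pair as in Lemma 4 in each of the $K$ layers of its class.

## 4. An algorithm for mD-minKP

Replacing every expensive copy of an optimal solution by a pair from the reserve gives a guarantee close to 2. To do better, we double only some copies, and use their surplus to pay for rounding the utilities of the others. In each dimension, one copy may be too large to be rounded. We call it the leader, and ask it to cover exactly the demand that is left.

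A *pattern* consists of

- a set $Z\in\mathcal Z$ and two disjoint subsets $E,P$ of $R$;
- at most $K$ *slots*, each with a cost class;
- for each $i<m$, at most one slot designated as the *leader* of dimension $i$, and an integer $\kappa_{is}\in\{0,\dots,4K\}$ for every other slot $s$.

There are $O_{m,\varepsilon}(1)$ patterns. The procedure below takes a pattern and a set $\Phi$ of expensive copies outside $R$. The set $\Phi$ will be nonempty only in Section 5.

**Procedure Complete**

1. Let $I=Z\cup E\cup P\cup\Phi$.
2. For each $i<m$, set $\tau_{is}=\kappa_{is}u_i(P)/(4K)$ for every slot $s$ that is not the leader. If $s$ is the leader, set $\tau_{is}=D_i-u_i(I)-\sum_{s'\ne s}\tau_{is'}$.
3. A copy $v\notin R$ is *eligible* for slot $s$ if it is in the cost class of $s$ and $u_i(v)\ge\tau_{is}$ for all $i<m$. The *candidates* of $s$ are the $K$ eligible copies of largest utility in dimension $m$, or all eligible copies if there are fewer.
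4. Try every way to fill the slots with distinct candidates outside $\Phi$. For each filling $S'$, test whether $I\cup S'$ is feasible. Return the cheapest feasible set, if there is one.

Algorithm **Double** runs Complete on every pattern with $\Phi=\emptyset$, and returns the best solution found.

For the analysis, fix an optimal solution $X^*$, and let $U$ be the set of its expensive copies outside $R$. Given $\Phi\subseteq U$, rank the copies of $U\setminus\Phi$ by non-increasing utility in dimension $i$, breaking ties arbitrarily. Let $a_i$ and $a_i'$ be the first two. The graph $G(\Phi)$ has vertex set $U\setminus\Phi$ and edges $a_ia_i'$ for $i=1,\dots,m-1$. It has no edges if $|U\setminus\Phi|\le1$.

**Lemma 5.** *Let $\Phi\subseteq U$, and let $T$ be a vertex cover of $G(\Phi)$. For some pattern, Complete run with $\Phi$ returns a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}+f(T)$. If $T$ contains every $a_i$ with $i<m$, the pattern can be chosen without leaders.*

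**Proof.** Let $Y$ be the set of cheap copies of $X^*$, and choose $Z$ by Lemma 2. Let $E=X^*\cap R$ and $S=U\setminus(\Phi\cup T)$. Then $X^*$ is the disjoint union of $Y,E,\Phi,T$ and $S$.

Since $|E|+|T|\le K$, we can assign to each $v\in T$ its own layer in its cost class, disjoint from $E$. Take the pair for $v$ from that layer, and let $P$ be the union of these pairs. Then $P\cap E=\emptyset$, and

$$f(P)\le2(1+\eta)f(T),\qquad u_i(P)\ge\tfrac43u_i(T)\quad\text{for all } i. \tag{2}$$

Create one slot for each $s\in S$, with the cost class of $s$. Fix $i<m$. If $a_i\in S$, make it the leader of dimension $i$; otherwise this dimension has no leader. Let $S_i$ be the set of the other slots. For $s\in S_i$ we have $s\ne a_i$, and $T$ contains $a_i$ or $a_i'$. Hence $u_i(s)\le u_i(a_i')\le u_i(T)\le u_i(P)$. We can therefore choose $\kappa_{is}$ so that

$$u_i(s)-\frac{u_i(P)}{4K}\le\tau_{is}\le u_i(s).$$

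Summing over $S_i$ and using (2), we get

$$u_i(P)+\sum_{s\in S_i}\tau_{is}\ge\tfrac34u_i(P)+u_i(S_i)\ge u_i(T)+u_i(S_i).$$

Since $u_i(Z)\ge u_i(Y)$, it follows that

$$u_i(I)+\sum_{s\in S_i}\tau_{is}+u_i(S\setminus S_i)\ge u_i(X^*)\ge D_i. \tag{3}$$

If $a_i$ is the leader, (3) says that $u_i(a_i)\ge\tau_{ia_i}$. Thus every $s\in S$ is eligible for its own slot. Moreover, any filling with distinct eligible copies outside $\Phi$ meets demand $i$. This follows from (3) if there is no leader, and from the definition of the leader's threshold otherwise.

Start with the filling $S$. Suppose that some slot holds a copy that is not one of its candidates. The slot then has $K$ candidates, each with at least the same utility in dimension $m$. Fewer than $K$ copies belong to $\Phi$ or occupy other slots, so one candidate is free and we put it in the slot. After doing this for every such slot, we have a filling $S'$ that is tried in step 4, with

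$$u_m(S')\ge u_m(S),\qquad f(S')\le(1+\eta)f(S).$$

We also have $u_m(Z)\ge u_m(Y)$ and $u_m(P)\ge u_m(T)$, so demand $m$ is met. The sets $Z,E,P,\Phi,S'$ are disjoint, and their union is a feasible solution. Its cost is at most

$$\mathrm{OPT}+f(T)+2\eta\,\mathrm{OPT}+6\eta B\le(1+14m\eta)\,\mathrm{OPT}+f(T).$$

As $14m\eta\le\varepsilon$, the lemma follows. □

It remains to find a cheap vertex cover. Only its existence matters, since the algorithm tries all patterns.

**Theorem 1.** *Let $\chi=\lfloor(1+\sqrt{8m-7})/2\rfloor$. Algorithm Double has guarantee $2-1/\chi+\varepsilon$ for mD-minKP and runs in time $O(mn\log n)+O_{m,\varepsilon}(n)$.*

**Proof.** In a proper colouring with the fewest colours, every two colour classes are joined by an edge. The graph $G(\emptyset)$ has at most $m-1$ edges, and $\chi$ is the largest integer with $\binom\chi2\le m-1$. So $G(\emptyset)$ can be coloured with $\chi$ colours. The complement of the most expensive colour class is a vertex cover of cost at most $(1-1/\chi)\mathrm{OPT}$, and Lemma 5 gives the guarantee.

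For each pattern, the candidates are found by scanning the items, and there are $O_{m,\varepsilon}(1)$ fillings to test. □

Since $\chi<1+\sqrt{2m}$, we can choose $\varepsilon$ as a function of $m$.

**Corollary 1.** *mD-minKP has a $\big(2-\frac1{1+\sqrt{2m}}\big)$-approximation algorithm that runs in time $O(mn\log n)+O_m(n)$.*

## 5. Filtering

We now guess the most expensive copies of $U$ and pass them to Complete as $\Phi$. In this section, $m$, $\varepsilon$ and the integer $c\ge1$ are constants.

To avoid a scan for each guess, we use range trees [4]. Given $z$ points of $\mathbb R^d$ with values, and constants $d$ and $K$, such a tree is built in time $O(z\log^dz)$. It returns the $K$ points of largest value in a given orthant in time $O(\log^dz)$, if each node stores its $K$ best points.

The following bound is a weighted form of the Caro–Wei argument (see [2]).

**Lemma 6.** *Consider a graph with at most $m-1$ edges, whose vertices have total cost $W$ and cost at most $w$ each. For every integer $r\ge1$, it has a vertex cover of cost at most*

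$$\frac{r-1}{r+1}W+\frac{2(m-1)}{r(r+1)}w.$$

**Proof.** Order the vertices at random, and select those that precede all their neighbours. This gives an independent set that contains a vertex of degree $d$ with probability $1/(d+1)$. The integers $d+1$ and $2r-d$ have sum $2r+1$, so their product is at most $r(r+1)$. Hence

$$\frac1{d+1}\ge\frac{2r-d}{r(r+1)}.$$

The degrees sum to at most $2(m-1)$, so the expected cost of the independent set is at least $\frac{2W}{r+1}-\frac{2(m-1)w}{r(r+1)}$. Its complement is a vertex cover. □

**Theorem 2.** *For fixed $m\ge2$, $\varepsilon>0$ and integer $c\ge1$, mD-minKP has deterministic algorithms with*

*(a) guarantee $2-\frac2{r+1}+\varepsilon$ and time $O(n^c\log^{m-1}n)$, for any integer $r\ge2$ with $c\,r(r-1)\ge2(m-1)$;*

*(b) guarantee $1+\frac{m-1}{2c+m-1}+\varepsilon$ and time $O(n^c\log^{m+1}n)$.*

**Proof.** (a) Run Complete for every pattern and every set $\Phi$ of at most $c$ expensive copies outside $R$. The list $\mathcal Z$, the costs and utilities of its members, and the reserve do not depend on $\Phi$ and are computed once. For each cost class, we also build one range tree on its copies outside $R$, with coordinates $u_1,\dots,u_{m-1}$ and value $u_m$. Each of the $O(n^c)$ calls then takes time $O(\log^{m-1}n)$.

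If $|U|\le c$, apply Lemma 5 with $\Phi=U$ and $T=\emptyset$. Otherwise, let $\Phi$ consist of the $c$ most expensive copies of $U$, and let $w$ be the largest cost in $U\setminus\Phi$. Then $f(U\setminus\Phi)\le\mathrm{OPT}-cw$. By Lemma 6 and the condition on $r$, the graph $G(\Phi)$ has a vertex cover $T$ with

$$f(T)\le\frac{r-1}{r+1}(\mathrm{OPT}-cw)+\frac{2(m-1)}{r(r+1)}w\le\frac{r-1}{r+1}\mathrm{OPT}.$$

Lemma 5 gives the guarantee.

(b) If $|U|\le2c$, let $\Phi=U$ and $T=\emptyset$. Otherwise, let $\Phi$ consist of the $2c$ most expensive copies of $U$, and let $T=\{a_1,\dots,a_{m-1}\}$. In both cases $2c\,f(T)\le(m-1)f(\Phi)$ and $f(T)+f(\Phi)\le\mathrm{OPT}$. Hence

$$f(T)\le\frac{m-1}{2c+m-1}\mathrm{OPT}.$$

By Lemma 5, a pattern without leaders gives a solution of the required cost. For such a pattern, the thresholds and candidates do not depend on $\Phi$, so we may choose $\Phi$ last. For every pattern without leaders and every filling $S'$ by distinct candidates, we find a cheapest set of at most $2c$ expensive copies outside $R\cup S'$ that completes $Z\cup E\cup P\cup S'$ to a feasible solution. For the pattern and filling of Lemma 5, the set $\Phi$ is one such completion.

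We find the completion by meeting in the middle, as in [5]. Number the copies. Any set of at most $2c$ copies splits into sets $\Phi_1,\Phi_2$ of size at most $c$, with all numbers in $\Phi_1$ smaller than all numbers in $\Phi_2$. Store each possible $\Phi_2$ in a range tree, with value $-f(\Phi_2)$. Its $m+1$ coordinates are its utilities and its smallest number, taken to be $+\infty$ for the empty set. For each possible $\Phi_1$, one orthant query returns the cheapest $\Phi_2$ that follows it and meets the remaining demands. There are $O(n^c)$ points and queries. □

With $c=1$, part (a) gives the guarantee $2-(\sqrt2-o(1))/\sqrt m$ in near-linear time. We record three further consequences.

**Corollary 2.** *For fixed $m$, $\varepsilon$ and $\delta$, the following guarantees can be attained:*

1. *$4/3+\varepsilon$ in time $O(n\log n)$, when $m=2$;*
2. *$2-\delta$ in time $O(n^{\lceil4\delta^2m\rceil}\log^{m-1}n)$, for $0<\delta<2/3$;*
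3. *$1+\delta$ in time $O(n^c\log^{m+1}n)$ with $c=\big\lfloor\frac{(m-1)(1-\delta)}{2\delta}\big\rfloor+1$, for $0<\delta<1$.*

**Proof.** The first claim is part (a) with $c=1$ and $r=2$. For the second, let $r$ be the largest integer with $2/(r+1)>\delta$. Then $r\ge2$ and $r(r-1)\ge(r+2)^2/8\ge1/(2\delta^2)$, so part (a) applies with $c=\lceil4\delta^2m\rceil$. For the third, the given $c$ satisfies $(m-1)/(2c+m-1)<\delta$, and part (b) applies. In the last two cases, $\varepsilon$ is chosen small enough to fit in the strict inequality. □

## 6. Limits of fast algorithms

We start with $m=2$. The $k$-SUM problem asks whether $k$ of $n$ given integers $y_1,\dots,y_n$ sum to zero. The reduction of Kulik and Shachnai [15], in the form given in [5], also works for covering. Let $M=1+\max_j|y_j|$. Create one item of cost 1 and utilities $(M+y_j,M-y_j)$ for each $j$, with $b_j=1$, and set both demands to $kM$. A feasible set has at least $k$ items, and a set of exactly $k$ items is feasible if and only if its numbers sum to zero. So any guarantee below $1+1/k$ decides $k$-SUM.

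Consequently, the constant $4/3$ in Corollary 2 cannot be lowered in near-linear time unless 3-SUM can be solved in near-linear time. Likewise, lowering the constant $1+1/(2c+1)$ in Theorem 2(b) for $m=2$ would solve $(2c+1)$-SUM in time $n^{c+o(1)}$. This is far below the best known bounds (see [5]).

For large $m$ we avoid ETH, since refutations of it have recently been claimed, as reported in [5]. We use the following form of the Strongish Planted Clique Hypothesis of Manurangsi et al. [17]. Running times here refer to the usual word RAM.

**Hypothesis PC.** *There are constants $0<\gamma<1/2$ and $\zeta>0$ such that no randomized algorithm with running time $O(\nu^{\zeta\ln\nu})$ distinguishes, with error probability at most $1/3$, the random graph $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^\gamma\rceil$ random vertices.*

Our reduction encodes an equality by two knapsack constraints, as Doron-Arad et al. [11] do for packing. The use of random subsets follows [6, 17].

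**Theorem 3.** *Assume Hypothesis PC. There is a constant $a$ such that, for all fixed $m\ge2$, $c\ge1$ and $0<\delta<1$, if mD-minKP has a $(2-\delta)$-approximation algorithm with running time $O(n^c)$, then $\delta\le ac^2/\sqrt m$. This holds even for unit costs, binary variables, and integer utilities and demands that are at most $n$.*

**Proof.** Let $k=\lfloor\sqrt m\rfloor$ and $s=\lceil\delta k\rceil$. Then $\delta\le 2s/\sqrt m$, so it suffices to prove that $s=O(c^2)$. We may assume $s\ge3$. Set $p=\sqrt{2/s}$.

Given a graph on $\nu$ vertices, let $\ell=\lceil20\ln\nu\rceil$, and split the vertices into parts $V_1,\dots,V_\ell$ of nearly equal size. For each *group* $g\in\{1,\dots,k\}$, form $J_g\subseteq\{1,\dots,\ell\}$ by including each index independently with probability $p$. With probability $1-o(1)$ as $\nu\to\infty$:

- (i) $|J_g|\le2p\ell$ for every $g$;
- (ii) for any $s$ groups, at least $\frac34\binom\ell2$ pairs of indices are contained in the set $J_g$ of one of these groups.

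Property (i) follows from the law of large numbers. For (ii), fix $s$ groups. A given pair is covered with probability $1-(1-p^2)^s\ge1-e^{-2}>3/4$. Disjoint pairs are covered independently, so the number of covered pairs has variance $O(\ell^3)$. Chebyshev's inequality and a union bound over the constant number of choices give (ii). If (i) fails, we stop with an arbitrary answer.

Let $M=\nu^{\lfloor2p\ell\rfloor}$. Group $g$ has one item, of cost 1 and with one copy, for each way to select a vertex from every $V_j$ with $j\in J_g$ so that the selected vertices form a clique. The constraints are as follows.

- For each group, at least one of its items must be chosen.
- For each pair $g<g'$, number the possible selections on $J_g\cap J_{g'}$ by distinct integers in $\{0,\dots,M-1\}$. Let $\pi(v)$ be the number of the selection induced by item $v$. We add two constraints with demand $M$. In the first, an item $v$ has utility $\pi(v)$ if it is in $g$, and $M-\pi(v)$ if it is in $g'$. In the second, the roles of $g$ and $g'$ are exchanged. All other items have utility 0.

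This makes $k^2\le m$ constraints. We repeat one of them to reach $m$, and add items of zero utility to reach $n=kM$. If exactly one item is chosen from each of $g$ and $g'$, their two constraints hold if and only if the two items agree on $J_g\cap J_{g'}$.

Run the approximation algorithm for its allotted time, and answer "planted" if it returns a feasible solution of cost at most $(2-\delta)k$.

A planted clique meets every part with probability $1-o(1)$. Choosing one of its vertices in each part then gives a feasible solution of cost $k$, so the answer is "planted".

Conversely, a feasible solution of cost at most $(2-\delta)k$ has exactly one item in at least $s$ groups. These items agree pairwise, so they extend to a selection of one vertex from every part. By (ii), these $\ell$ vertices span at least $\frac34\binom\ell2$ edges. By Hoeffding's inequality, $G(\nu,1/2)$ contains such a set with probability at most $\nu^\ell e^{-\ell(\ell-1)/16}=o(1)$.

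The test is therefore correct with probability $1-o(1)$. Its running time is $M^c\nu^{O(1)}=O(\nu^{58c\ln\nu/\sqrt s})$. Hypothesis PC forces $58c/\sqrt s>\zeta$, that is, $s<(58c/\zeta)^2$. □

## 7. Conclusion

In every fixed dimension, mD-minKP can be approximated within a factor smaller than 2 in linear time after sorting. Under Hypothesis PC, the best guarantee attainable in time $O(n^c)$ is $2-\Theta(1/\sqrt m)$ for every constant $c>1$. Under the same hypothesis, the exponent needed for the guarantee $2-\delta$, with $\delta<2/3$, lies between $\Omega((\delta^2m)^{1/4})$ and $O(1+\delta^2m)$.

It would be interesting to close this last gap, and to base Theorem 3 on a worst-case assumption such as $\mathrm{FPT}\ne\mathrm W[1]$. Another question is whether the guarantee of Theorem 1 can be reached with a single-exponential dependence on $m$. The box theorem inherently needs a doubly exponential number of points, so this would call for a different construction of the reserve.
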